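\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PF}{\mathsf{P}_{\cF}}
\newcommand{\PG}{\mathsf{P}_{\cG}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
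\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Does Message Passing Need Long Memory?\\ Short Recurrences and Algebraic Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Message Passing (AMP) stores a fixed number of vectors, but is tied to special measurement matrices. Vector AMP (VAMP) handles every right-orthogonally invariant matrix at the price of a linear solve per iteration. The warm-started algorithms that avoid this solve need an Onsager correction involving every past iterate. We determine when this long memory can be removed. A stable stationary recurrence with bounded memory and bounded cost can be exactly corrected and have the linear step of VAMP as its steady state, for every value of the regularization parameter, if and only if the Stieltjes transform of the limiting spectrum is algebraic. One multiplication by the Gram matrix per iteration suffices if and only if the associated curve has genus zero. For recurrences that use one multiplication and never restart, algebraicity remains necessary when the coefficients vary arbitrarily in time. For the geometric spectrum used in benchmarks, $n$ exactly corrected iterations of this kind require $\Theta(\sqrt n)$ stored vectors. Finally, we show that the obstruction concerns only the transient. For every spectrum, a damped recurrence with two stored vectors and a single correction term converges geometrically to the VAMP estimate after a finite start-up, provided that the VAMP fixed point is stable.
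\end{abstract}

\section{Introduction}

We study the recovery of a signal $\bx\in\R^N$ from $M<N$ measurements
\begin{equation}
\by=\bA\bx+\bw,\qquad \bw\sim\mathcal N(\mathbf 0,v_w\bI_M),\quad v_w>0,
\end{equation}
when $\bA$ is too large to be factorized and is used only through matrix-vector products.

For a matrix with i.i.d.\ Gaussian entries, Approximate Message Passing (AMP) \cite{AMP} has four properties at once. It uses a fixed number of products per iteration. It stores a fixed number of vectors. Its denoiser always sees the signal in Gaussian noise, whose variance is given by State Evolution (SE) \cite{BM}. At a fixed point, its linear step is as good as the linear minimum mean squared error (LMMSE) estimator.

Each extension of AMP to right-orthogonally invariant matrices gives up one of these properties. Orthogonal/Vector AMP (VAMP) \cite{OAMP,VAMP} solves a linear system in every iteration. Replacing the solve by Conjugate Gradient (CG) steps \cite{CGEP} moves the fixed point, unless the number of steps grows. The algorithms of Opper, \c{C}akmak and Winther \cite{OCW} and of Fan \cite{Fan}, Convolutional AMP \cite{CAMP}, and Memory AMP \cite{MAMP,MAMP2} keep a fixed number of products, but their Onsager term is a sum over all past iterates.

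Skuratovs and Davies \cite{SD} met the same sum when they warm-started the CG solver inside VAMP; see also \cite{SD2}. They found its coefficients hard to estimate and looked for a simpler correction. Keeping only the latest term worked well in their experiments for many iterations, but had no SE, and they expected the neglected correlations to accumulate until the algorithm diverged. Their work raises two questions. Can a warm-started algorithm be corrected \emph{exactly} with bounded memory? If it cannot, is the full correction needed to reach the VAMP estimate?

The first question parallels the one that Faber and Manteuffel \cite{FM} settled for Krylov methods when they classified the matrices admitting a short CG recurrence. To our knowledge, no such classification and no lower bound on memory were known for message passing. This paper gives three results.

First, we classify the spectra for which a stationary algorithm can have all four properties of AMP (Theorem~\ref{th:class}). They are the spectra with an algebraic Stieltjes transform, and those of genus zero are the ones that can be handled with as few products as AMP uses. This gives short recurrences for many ensembles, such as products of Gaussian matrices. It rules them out for the geometric spectrum used in the experiments of \cite{VAMP,CAMP,MAMP,SD}.

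Second, we let the coefficients depend arbitrarily on time, with one product per iteration (Theorem~\ref{th:time}). Without restarts, exact correction and bounded memory already force the spectrum to be algebraic. For the geometric spectrum, the memory needed for $n$ iterations is of order exactly $\sqrt n$.

Third, we prove that any stable recurrence with the right steady state, corrected or not, converges to a stable VAMP fixed point once it is damped and started suitably (Theorem~\ref{th:conv}). A single correction term therefore suffices for every spectrum, if Gaussianity is required only in the limit of many iterations.

\subsection{Notations}

Vectors and matrices are bold. The scalar random variable that describes the entries of a vector as $N\to\infty$ is written in italics; for $\bx$ it is $X$. For random variables, $\ip{u}{u'}=\E[uu']$ and $\|u\|^2=\E[u^2]$. We put $\bH=\bA^T\bA$ and $\bb=\bA^T\by$. A \emph{product} means one multiplication by $\bH$. For a measure $\mu$ we write $\mu(\varphi)=\int\varphi(\lambda)\,d\mu(\lambda)$, and $\|\varphi\|_\infty$ is the maximum of $|\varphi|$ on $\supp\mu$. The closed unit disc is $\overline{\mathbb D}$.

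\section{Message passing with bounded memory}

\subsection{The large system limit}

\textbf{Assumption 1}: In the singular value decomposition of $\bA$, the matrix of right singular vectors is Haar distributed and independent of all other quantities. The signal, the noise and $\bA$ are independent.

\textbf{Assumption 2}: The eigenvalues of $\bH$ are deterministic and lie in a fixed interval $[0,\Lambda]$. Their empirical law converges weakly to a law $\mu$ with $\mu(\lambda)=1$.

\textbf{Assumption 3}: The entries of $\bx$ are i.i.d.\ copies of a nonconstant sub-Gaussian variable $X$. For each $\tau>0$, the posterior mean $\eta_\tau(r)=\E[X\mid X+\sqrt\tau Z=r]$, where $Z\sim\mathcal N(0,1)$, has bounded derivatives of orders one to three. Its mean squared error is $\mmse(\tau)$.

Assumption 3 holds for bounded priors and for Bernoulli--Gaussian priors. The proofs of Theorems~\ref{th:class} and \ref{th:time} do not use it.

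A \emph{program} is a finite sequence of vectors that starts from $\bx$ and $\bA^T\bw$. Each new vector is obtained from earlier ones by multiplying by $\varphi(\bH)$ with $\varphi$ continuous, by applying a $C^1$ Lipschitz function entrywise, or by forming a linear combination whose coefficients converge in probability to constants. The next lemma restates the known SE theory \cite{Unified,DSL} in the form we need.

\begin{lemma}\label{lem:model}
Under Assumptions 1--3 there is a space $\cH=L^2$ of random variables, containing $X$ and a variable $\Xi$, together with a self-adjoint operator $H$ on $\cH$ with spectrum $\supp\mu$. There is also a closed subspace $\cG$ of jointly Gaussian centered variables independent of $X$, with orthogonal complement $\cF$. For every continuous $\varphi$ and every $u\in\cF$,
\begin{equation}\label{eq:model}
\PF\,\varphi(H)u=\mu(\varphi)u,\qquad \varphi(H)\Xi\in\cG,\qquad \|\varphi(H)\Xi\|^2=v_w\,\mu(\lambda\varphi^2),
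\end{equation}
where $\mathsf P$ denotes orthogonal projection. The joint empirical law of the entries of any program converges in probability, in the Wasserstein-2 distance, to the law of the same program run in $\cH$ with $(X,\Xi,H)$ in place of $(\bx,\bA^T\bw,\bH)$.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

In particular, $\ip{\varphi(H)u}{\psi(H)u'}=\mu(\varphi\psi)\ip{u}{u'}$ and $\ip{\varphi(H)u}{\psi(H)\Xi}=0$ for $u,u'\in\cF$.

\subsection{Vector Approximate Message Passing}

As in \cite{SD}, an algorithm alternates between a linear Block A, which turns $\hat\bx_t$ into $\br_t$, and a denoising Block B. With a denoiser $\eta$, Block B computes
\begin{equation}\label{eq:B}
\hat\bx_{t+1}=\frac{\eta(\br_t)-\alpha_t\br_t}{1-\alpha_t},\qquad \alpha_t=\frac1N\sum_{k=1}^N\eta'\big((\br_t)_k\big).
\end{equation}
For $s>0$ define
\begin{equation}\label{eq:FP}
\gamma(s)=\mu\Big(\frac{\lambda}{\lambda+s}\Big),\qquad P_s(\lambda)=\frac1{\gamma(s)(\lambda+s)},\qquad F_s(\lambda)=1-\lambda P_s(\lambda).
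\end{equation}
Note that $\mu(F_s)=0$. Bayes-optimal VAMP starts from $\hat\bx_0=\E[X]\mathbf 1$, uses $\eta=\eta_{\tau_t}$ in Block B, and uses the corrected LMMSE step
\begin{equation}\label{eq:A}
\br_t=F_{s_t}(\bH)\hat\bx_t+P_{s_t}(\bH)\bb
\end{equation}
in Block A. Its parameters follow the SE \cite{VAMP}
\begin{equation}\label{eq:SE}
v_0=\operatorname{Var}X,\quad s_t=\frac{v_w}{v_t},\quad \tau_t=v_t\Big(\frac1{\gamma(s_t)}-1\Big),\quad \frac1{v_{t+1}}=\frac1{\mmse(\tau_t)}-\frac1{\tau_t}.
\end{equation}
These sequences converge to positive limits $v_*,s_*,\tau_*$ \cite{TakConv}; the argument is recalled in Appendix E.

\subsection{Recurrences and their correction}\label{sec:rec}

We now replace \eqref{eq:A} by an arbitrary linear procedure with bounded resources.

\begin{definition}
A \emph{recurrence with memory $d$ and cost $i$} keeps $d$ vectors in $\R^N$ between iterations, initially zero. In iteration $t$ it has these vectors, its input $\hat\bx_t$, and $\bb$. It performs $i$ products in succession, each on a linear combination of the vectors available so far. It then forms $\br_t$ and the new stored vectors as linear combinations of all available vectors. The coefficients are real scalars and may depend on $t$, $\mu$, $v_w$ and the prior in any way.
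\end{definition}

A vector $\mathbf u\in\R^M$ in the measurement domain is represented here by $\bA^T\mathbf u$. Data-dependent scalars with deterministic limits, such as CG step sizes, are represented by those limits. A denoiser that is not corrected as in \eqref{eq:B}, as in AMP, is covered by storing $\br_t$ as one more vector.

Every recurrence can be unrolled as
\begin{equation}\label{eq:unroll}
\br_t=\sum_{j\le t}T_{t,j}(\bH)\hat\bx_j+Q_t(\bH)\bb
\end{equation}
with polynomials $T_{t,j}$ and $Q_t$. If the inputs so far lie in $\cF$, then \eqref{eq:model} gives
\begin{equation}\label{eq:leak}
\PF(r_t-X)=\sum_{j\le t}\mu(T_{t,j})\,\hat x_j+\big(\mu(\lambda Q_t)-1\big)X.
\end{equation}
We call the recurrence \emph{corrected} if
\begin{equation}\label{eq:corrected}
\mu(T_{t,j})=0\qquad\text{for all } j\le t.
\end{equation}
To the output of a corrected recurrence we always add $(1-\mu(\lambda Q_t))\bb$. This needs no memory and removes the last term of \eqref{eq:leak}. Then $r_t-X\in\cG$, and Stein's lemma applied to \eqref{eq:B} gives $\hat x_{t+1}\in\cF$. By induction, the denoiser sees the signal in independent Gaussian noise in every iteration, with covariances given by \eqref{eq:model}.

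Conversely, suppose that $X$ and the inputs $\hat x_j\in\cF$ are linearly independent. Then \eqref{eq:leak} shows that $r_t-X$ can be orthogonal to all of them only if \eqref{eq:corrected} holds. Thus \eqref{eq:corrected} is the orthogonality requirement that the long Onsager terms of \cite{MAMP,SD} are built to meet.

A recurrence is \emph{stationary} if its coefficients do not depend on $t$. Then $T_{t,j}=T_{t-j}$ and $Q_t=\sum_{k\le t}T^b_k$ for polynomials $T_k$ and $T^b_k$. The transfer functions
\[
T(z,\lambda)=\sum_{k\ge0}T_k(\lambda)z^k,\qquad T^b(z,\lambda)=\sum_{k\ge0}T^b_k(\lambda)z^k
\]
are real rational functions with a common polynomial denominator $\Delta$ satisfying $\Delta(0,\lambda)=1$. Conversely, every such pair comes from a stationary recurrence, as one sees by multiplying through by $\Delta$ and reading $z$ as a delay.

A stationary recurrence is \emph{stable} if $\Delta$ can be chosen without zeros on $\overline{\mathbb D}\times\supp\mu$. In that case $\|T_k\|_\infty$ and $\|T^b_k\|_\infty$ decay geometrically. It is \emph{tuned to $s$} if
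\begin{equation}\label{eq:tuned}
T(1,\cdot)=F_s,\qquad T^b(1,\cdot)=P_s
\end{equation}
as rational functions, so that its steady state is the VAMP step \eqref{eq:A}.

\section{Spectra that admit a short recurrence}

An \emph{exact short recurrence for $s$} is a stationary, stable, corrected recurrence tuned to $s$, with any finite memory and cost. Its existence is decided by the generating function of the spectral moments,
\begin{equation}
\cM(z)=\mu\Big(\frac{\lambda}{1-z\lambda}\Big)=\sum_{j\ge0}\mu(\lambda^{j+1})z^j.
\end{equation}
This function is related to the Stieltjes transform $G(\zeta)=\mu(1/(\zeta-\lambda))$ by $\cM(1/\zeta)=\zeta(\zeta G(\zeta)-1)$.

We call $\mu$ \emph{algebraic} if $\Pi(z,\cM(z))=0$ near $z=0$ for some nonzero real polynomial $\Pi$. We say that $\mu$ has \emph{genus zero} if there are real rational functions $k$ and $\ell$, with $k$ nonconstant and $k(0)=0$, such that $\cM(k(u))=\ell(u)$ near $u=0$. The \emph{geometric spectrum}, which arises when the singular values form a geometric progression, is
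\begin{equation}\label{eq:geom}
\mu=(1-\delta)\,\delta_0+c_0\,\mathbf 1_{[\lambda_-,\lambda_+]}(\lambda)\frac{d\lambda}{\lambda},\qquad c_0=\frac{\delta}{\log(\lambda_+/\lambda_-)},
\end{equation}
where $0<\delta<1$, $0<\lambda_-<\lambda_+$, and $\delta_0$ is the unit mass at zero.

\begin{theorem}\label{th:class}
Let $\mu$ satisfy Assumption 2.
\begin{enumerate}
\item[(a)] If $\mu$ is algebraic, an exact short recurrence exists for every $s>0$.
\item[(b)] If $\mu$ is not algebraic, an exact short recurrence exists for at most countably many $s$. For the geometric spectrum it exists for no $s$.
\item[(c)] If $\mu$ has genus zero, an exact short recurrence of cost one exists for every $s>0$. Otherwise it exists for no $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix B for (a) and (c), and Appendix C for (b).
\end{proof}

The negative statements also cover coefficients that converge, as those of AMP do. Condition \eqref{eq:corrected} passes to the limit, so the limiting stationary recurrence is corrected, and the theorem says when it can also be stable and tuned. The countable set in (b) can be nonempty, as shown in Appendix C.

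\subsection{Form of the algorithms}

Call a real rational function $U=\Theta/\Delta$ a \emph{solver for $s$} if
\[
\Delta(0,\lambda)=1,\qquad \Delta\neq0\ \text{ on }\ \overline{\mathbb D}\times[0,\Lambda],\qquad U(1,\lambda)=\frac1{\lambda+s}.
\]
It describes a warm-started iterative method for the LMMSE system. Put $c(z)=\mu(U(z,\cdot))$. This function is holomorphic near $\overline{\mathbb D}$, and $sc(1)=1-\gamma(s)$. With $z$ acting as a delay on sequences, set
\begin{equation}\label{eq:construct}
\bar\bx=U(z,\bH)(\bb+s\hat\bx),\qquad \br=\frac{\bar\bx-s\,c(z)\hat\bx}{\gamma(s)}.
\end{equation}
The transfer functions are $T=s(U-c)/\gamma(s)$ and $T^b=U/\gamma(s)$. They satisfy \eqref{eq:corrected} and \eqref{eq:tuned}.

The term $c(z)\hat\bx$ is the Onsager sum over the past. If $c$ is rational, this sum obeys a finite recursion, and \eqref{eq:construct} is an exact short recurrence. The positive parts of Theorem~\ref{th:class} are proved by designing the solver so that $c$ is rational.

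\subsection{Examples}

Let $\bA$ be a product of $L$ independent Gaussian matrices, the $l$-th having $\delta_lN$ rows and entries of variance $1/(\delta_lN)$. Then $u=z\cM(z)$ satisfies \cite{Muller}
\[
z=\frac{u}{(1+u)\prod_{l=1}^L(1+u/\delta_l)}.
\]
Hence $\mu$ has genus zero, and one product per iteration suffices without access to the factors. The case $L=1$ is the setting of AMP.

Limiting spectra of polynomial expressions in independent Gaussian and Haar matrices are algebraic \cite{SS}, and \cite{RE} describes further algebraic ensembles. The equilibrium measure of two disjoint intervals is algebraic of genus one. It admits exact short recurrences, but none of cost one.

\section{Time-varying coefficients}

We next drop stationarity, stability and tuning, and consider recurrences of cost one. Such a recurrence has $\deg T_{t,j}\le t-j+1$. We say that it \emph{never restarts} if equality holds for all $j\le t$. This says that every product extends the Krylov space of every earlier input, which is the purpose of warm-starting. Some condition of this kind is needed, since the matched-filter step $T_{t,t}=1-\lambda$, with $T_{t,j}=0$ for $j<t$, is corrected for every spectrum.

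\begin{theorem}\label{th:time}
Suppose that a recurrence with memory $d$ and cost one is corrected and never restarts during $n\ge2$ iterations.
\begin{enumerate}
\item[(a)] There is a nonzero real polynomial $\Pi$ of total degree at most $4d$ such that
\[
\Pi(z,\cM(z))=O\big(z^{\lfloor n/2\rfloor}\big).
\]
If one value of $d$ serves for all $n$, then $\mu$ is algebraic.
\item[(b)] For the geometric spectrum, the smallest memory $d(n)$ of such a recurrence satisfies
\[
\frac{\sqrt n-1}{8}\le d(n)\le3\sqrt{2n}+3.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

The proof shows that exact correction produces two commuting triangular matrices whose off-diagonal blocks have low rank. It then extracts an algebraic relation from a matrix pencil. This follows the pattern of the Burchnall--Chaundy theorem on commuting differential operators \cite{BC} and of Liv\v{s}ic's generalized Cayley--Hamilton theorem \cite{Livsic}. The upper bound in (b) shows that the lower bound has the right order. We make no claim about the reconstruction error of the recurrence that attains it.

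\section{Convergence with and without the full correction}

A correct steady state does not by itself make the loop with the denoiser converge. Let $\alpha_*=\mmse(\tau_*)/\tau_*$ and define
\begin{equation}\label{eq:theta}
f(r)=\frac{\eta_{\tau_*}(r)-\alpha_*r}{1-\alpha_*},\qquad \theta_A=\mu(F_{s_*}^2),\qquad \theta_B=\E f'(X+\sqrt{\tau_*}Z)^2,\qquad\theta=\theta_A\theta_B.
\end{equation}
The number $\theta$ is the slope of the map $v_t\mapsto v_{t+1}$ in \eqref{eq:SE} at $v_*$. Thus $\theta<1$ is the usual stability condition for the VAMP fixed point.

Suppose that for each $s$ we have a stable stationary recurrence $\cR_s$ tuned to $s$, corrected or not. Algorithm~\ref{alg} first imitates finitely many VAMP iterations. It then runs one recurrence forever, with one denoiser call per iteration.

\begin{algorithm}
\DontPrintSemicolon
\caption{Message passing with a short recurrence}\label{alg}
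\KwIn{integers $J,n_0$ and a damping factor $\beta\in[0,1)$}
$\tilde\bx_0=\E[X]\mathbf 1$\;
\For{$j=0,\dots,J-1$}{
Run $\cR_{s_j}$ from the zero state for $n_0$ iterations with constant input $\tilde\bx_0$\;
Apply \eqref{eq:B} with $\eta_{\tau_j}$ to the last output, and store the result in $\tilde\bx_0$\;}
Run $\cR_{s_*}$ from the zero state at times $-n_0,\dots,0$ with input $\tilde\bx_0$, giving $\br_0$\;
\For{$t=1,2,\dots$}{
Compute $\hat\bx_t$ from $\br_{t-1}$ by \eqref{eq:B} with $\eta_{\tau_*}$\;
$\tilde\bx_t=\beta\tilde\bx_{t-1}+(1-\beta)\hat\bx_t$\;
Advance $\cR_{s_*}$ by one iteration with input $\tilde\bx_t$, giving $\br_t$\;}
\end{algorithm}

\begin{theorem}\label{th:conv}
Let Assumptions 1--3 hold and let $\theta<1$. There is $\varepsilon_0>0$, depending only on $\mu$, $v_w$ and the prior, with the following property. Suppose that the coefficients $T_k$ of $\cR_{s_*}$ satisfy
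\begin{equation}\label{eq:small}
(1-\beta)\sum_{k\ge1}k\|T_k\|_\infty\le\varepsilon_0,
\end{equation}
as they do for every $\beta$ close enough to one. Then there are finite $J,n_0,C$ and $\varrho<1$ such that, for all $t$,
\begin{equation}
\Big|\lim_{N\to\infty}\frac1N\|\eta_{\tau_*}(\br_t)-\bx\|^2-\mmse(\tau_*)\Big|\le C\varrho^t.
\end{equation}
Moreover, $\lim_{t\to\infty}\lim_{N\to\infty}N^{-1}\|\br_t-\br_t^{\rm VAMP}\|^2=0$. The limits in $N$ hold in probability.
\end{theorem}

\begin{proof}
See Appendix E.
\end{proof}

The length of the start-up does not depend on the accuracy sought. Holding and damping the input only form scalar combinations of the $T_k$, so both preserve \eqref{eq:corrected}. Theorems~\ref{th:class} and \ref{th:conv} therefore give the following.

\begin{corollary}
If $\mu$ is algebraic and $\theta<1$, there is an algorithm with bounded memory and bounded cost that has an exact Gaussian SE in every iteration and converges geometrically to the VAMP fixed point. If $\mu$ has genus zero, it needs one product per iteration.
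\end{corollary}

\subsection{A single correction for every spectrum}

For an arbitrary spectrum, take one warm-started gradient step and keep one correction term:
\begin{equation}\label{eq:single}
\bar\bx_t=\bar\bx_{t-1}+\frac{\bb+s\tilde\bx_t-(\bH+s\bI)\bar\bx_{t-1}}{\Lambda+s},\qquad
\br_t=\frac{\bar\bx_t-(1-\gamma(s))\tilde\bx_t}{\gamma(s)}.
\end{equation}
This is \eqref{eq:construct} with $U=1/(\Lambda+s-z(\Lambda-\lambda))$ and with $c(z)$ replaced by $c(1)$. It is stable and tuned to $s$, but in general it is not corrected.

\begin{corollary}\label{cor:single}
For every $\mu$ with $\theta<1$, Algorithm~\ref{alg} with the recurrence \eqref{eq:single} and suitable $\beta,J,n_0$ converges geometrically to the VAMP fixed point. It uses one product per iteration and carries only $\bar\bx_t$ and $\tilde\bx_t$ between iterations.
\end{corollary}

With $i$ gradient steps per iteration, $\sum_kk\|T_k\|_\infty$ tends to zero as $i\to\infty$. A fixed, large enough $i$ therefore satisfies \eqref{eq:small} without damping. In both versions, the correlations left by the missing Onsager terms decay geometrically.

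The recurrence \eqref{eq:single} differs from the single-correction CG scheme of \cite{SD} in its solver and in its use of the steady-state scalar $\gamma(s)$. We do not claim that their scheme converges.

\section{Conclusions}

The short Onsager term of AMP reflects the fact that the Marchenko--Pastur law has genus zero. Every spectrum of genus zero admits an exactly corrected short recurrence with the same number of products, and every algebraic spectrum admits one with finitely many. Other spectra admit none, apart from at most countably many values of $s$. The obstruction concerns exact Gaussianity in every iteration. A stable VAMP fixed point can be reached with two stored vectors for any spectrum.

Two limitations remain. We have not classified recurrences that both use several products per iteration and have nonconvergent coefficients. Also, Theorem~\ref{th:conv} takes $N\to\infty$ before $t\to\infty$, uses the SE parameters as known quantities, and gives no explicit values for $\beta$, $J$ and $n_0$.

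\section*{Appendix A: Proof of Lemma~\ref{lem:model}}

We use the following form of the long-memory SE theorem \cite{Unified,DSL}. Let $\bw'\sim\mathcal N(\mathbf 0,v_w\bI_N)$ be independent of $\bx$ and $\bH$, and let
\begin{equation}\label{eq:known}
\bz_t=\varphi_t(\bH)f_t(\bz_1,\dots,\bz_{t-1};\bx,\bw').
\end{equation}
Here $\varphi_t$ is continuous with $\mu(\varphi_t)=0$. The function $f_t$ is $C^1$ and Lipschitz, acts entrywise, and has $\E\,\partial_{z_j}f_t=0$ under the limit law. Then the empirical law of $(\bx,\bw',\bz_1,\dots,\bz_t)$ converges in probability, in the Wasserstein-2 distance, to that of $(X,W,Z_1,\dots,Z_t)$. The $Z_j$ are centered, jointly Gaussian and independent of $(X,W)$, and $\E Z_jZ_k=\mu(\varphi_j\varphi_k)\E f_jf_k$.

Let $L_0^2(\mu)$ be the centered functions in $L^2(\mu)$. Start from $\cG_0=\{0\}$. Given $\cG_n$, let $\cF_n$ be its orthogonal complement in $L^2(\sigma(X,W,\cG_n))$. Enlarge $\cG_n$ to a Gaussian space $\cG_{n+1}$, independent of $(X,W)$ and isometric to $L_0^2(\mu)\otimes\cF_n$, by extending the previous isometry. The new Gaussian directions are independent of all earlier variables, so $\cF_n\subset\cF_{n+1}$ and the construction can continue.

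Write $\cF^\circ$ and $\cG^\circ$ for the closures of the unions. Then
\[
\cH:=L^2(\sigma(X,W,\cG^\circ))=\cF^\circ\oplus\cG^\circ\cong L^2(\mu)\otimes\cF^\circ.
\]
Let $H$ be multiplication by $\lambda$ on the first factor. Put $\Xi=H^{1/2}W$, $\cG=\cG^\circ\oplus\R W$ and $\cF=\cF^\circ\ominus\R W$. Then \eqref{eq:model} holds by construction.

Given $\bA$, the vector $\bA^T\bw$ has the law of $\bH^{1/2}\bw'$, so we may substitute the latter. We claim that every vector of a program is, up to an error of norm $o_P(\sqrt N)$, a $C^1$ Lipschitz function $g$ of $\bx$, $\bw'$ and finitely many vectors of the form \eqref{eq:known}. Entrywise maps and linear combinations preserve this property.

For a multiplication, put $a_j=\E\,\partial_{z_j}g$ and $g_0=g-\sum_ja_jz_j$. The mean partial derivatives of $g_0$ vanish, so its limit lies in $\cF^\circ$ by Stein's lemma. We have
\[
\varphi(\bH)g=\varphi(\bH)g_0+\sum_ja_j(\varphi\varphi_j)(\bH)f_j.
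\]
Split $\varphi$ and each $\varphi\varphi_j$ into its mean and a centered function. The centered parts give new vectors of the form \eqref{eq:known}, which proves the claim. The same identities hold in $\cH$ with the same Gaussian covariances, which identifies the limit. \qed

\section*{Appendix B: Proof of Theorem~\ref{th:class}(a) and (c)}

By \eqref{eq:construct}, for the existence statements it suffices to find a solver $U$ for which $c(z)=\mu(U(z,\cdot))$ is rational.

\subsection*{Algebraic spectra}

Let $\cC$ be the compact Riemann surface of the algebraic function $G$. Both $\zeta$ and $G$ are meromorphic functions on $\cC$. The Stieltjes transform is single-valued on $\Omega=\widehat{\mathbb C}\setminus[0,\Lambda]$, so it defines a holomorphic map $\iota:\Omega\to\cC$ with $\zeta\circ\iota=\mathrm{id}$. The set $\cC_0=\cC\setminus\iota(\Omega)$ is compact.

We use Runge's theorem for compact Riemann surfaces \cite{Royden}. It states that if a compact set has connected complement, and $p$ lies in that complement, then every function holomorphic near the set is a uniform limit on it of meromorphic functions with no pole other than $p$. Apply it to $\cC_0\cup\{\iota(-s)\}$, with $p=\iota(\infty)$, and to the function equal to $0$ near $\cC_0$ and to $1$ near $\iota(-s)$. After rescaling we obtain a meromorphic function $\psi$ with
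\[
|\psi|<1\ \text{ on }\cC_0,\qquad\psi(\iota(-s))=1,
\]
whose only pole is $\iota(\infty)$. Counting points with multiplicity, define
\begin{equation}
\Delta(z,\lambda)=\prod_{p:\ \zeta(p)=\lambda}\big(1-z\psi(p)\big).
\end{equation}
The coefficients of the powers of $z$ are rational in $\lambda$ and have no finite poles. Hence $\Delta$ is a polynomial, and $\Delta(0,\lambda)=1$. If $\lambda\in[0,\Lambda]$, all points above $\lambda$ lie in $\cC_0$, so $\Delta$ has no zeros on $\overline{\mathbb D}\times[0,\Lambda]$. Since $\Delta(1,-s)=0$, the function $\Theta(\lambda)=\Delta(1,\lambda)/(\lambda+s)$ is a polynomial. Thus $U=\Theta/\Delta$ has all the properties of a solver, except that its coefficients may be complex.

Let $0<|z|\le1$, and suppose that $1/z$ is not a critical value of $\psi$. The \emph{entire} fiber $\psi^{-1}(1/z)$ lies in $\iota(\Omega\setminus\{\infty\})$. On this set $\zeta$ is an injective coordinate and $G$ equals the Stieltjes integral. The roots of $\Delta(z,\cdot)$ are therefore simple, and they are the values of $\zeta$ on this fiber.

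Expand $U$ in partial fractions in $\lambda$ and integrate. For all but finitely many such $z$,
\begin{equation}
c(z)=\mu\big(U_{\rm pol}(z,\cdot)\big)-\sum_{p:\ \psi(p)=1/z}\Upsilon(p),\qquad \Upsilon=\frac{G\,\Theta(\zeta)}{\partial_\lambda\Delta(1/\psi,\zeta)}.
\end{equation}
Here $U_{\rm pol}$ is the polynomial part, whose coefficients are rational in $z$. The function $\Upsilon$ is meromorphic on $\cC$, and the sum of a meromorphic function over a full fiber of $\psi$ is a rational function of the value of $\psi$. Hence $c$ is rational.

Finally, average $U$ with the function obtained by conjugating its coefficients. The result is a real solver, and its integral is still rational. This proves (a).

\subsection*{Spectra of genus zero}

Let $\cM(k(u))=\ell(u)$. By L\"uroth's theorem over $\R$, we may choose the parameter so that $u$ is a real rational function of $k$ and $\ell$. Then $\cC$ is the $u$-sphere, $\iota(\infty)=0$ and $k(\iota(\zeta))=1/\zeta$. The map $\iota$ is injective and takes real points to real points. After a real M\"obius change of $u$, it maps $[-\infty,-s]$ onto $[0,1]$, with $\iota(-s)=1$.

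As $a\uparrow1$, the function $\log(1-az)/\log(1-a)$ maps $\overline{\mathbb D}$ into arbitrarily small neighborhoods of $[0,1]$. A normalized Taylor polynomial of it is therefore a real polynomial $\phi$ with $\phi(0)=0$, $\phi(1)=1$ and $\phi(\overline{\mathbb D})\subset\iota(\Omega)$.

Put $K=k\circ\phi$. Then $K(0)=0$, $K(1)=-1/s$, and $1/K(z)\in\Omega$ for $z\in\overline{\mathbb D}$. So
\[
U(z,\lambda)=\frac{-K(z)}{1-\lambda K(z)}
\]
is a solver. Its integral $c=-K\,(1+K\cdot(\ell\circ\phi))$ is rational. The solver is implemented by $\bar\bx=K(z)(\bH\bar\bx-\bb-s\hat\bx)$. Since $K$ is a scalar rational filter with $K(0)=0$, this takes one product per iteration.

Conversely, consider a stationary recurrence of cost one. Let $\mathbf p_t$ be the vector it multiplies, and put $\mathbf o_t=\bH\mathbf p_t$. Apart from multiples of $\bb$,
\[
\mathbf p=K(z)\mathbf o+B(z)\hat\bx,\qquad \br=C(z)\mathbf o+D(z)\hat\bx,
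\]
where $K,B,C,D$ are real rational functions and $K(0)=0$. Hence $T=D+\lambda CB/(1-\lambda K)$. If the recurrence is tuned, $T$ is not affine in $\lambda$, so neither $K$ nor $CB$ vanishes identically. If it is also corrected, then $\cM(K(z))=-D(z)/(C(z)B(z))$ near zero. Thus $\mu$ has genus zero, which completes (c). \qed

\section*{Appendix C: Proof of Theorem~\ref{th:class}(b)}

Fix a degree bound $n$ and a finite union $I\supset\supp\mu$ of compact intervals with rational endpoints. Let $\mathcal S$ be the set of tuples $(\Theta,\Delta,s,g)$, where $\Theta$ and $\Delta$ are real polynomials in $(z,\lambda)$ of degree at most $n$ and $s,g>0$, such that:
\begin{enumerate}
\item[(i)] $\Delta(0,\lambda)=1$, and $\Delta$ has no zeros on $\overline{\mathbb D}\times I$;
\item[(ii)] every Taylor coefficient of $\Theta/\Delta$ in $z$ has $\mu$-integral zero;
\item[(iii)] $\Theta(1,\lambda)/\Delta(1,\lambda)=1-\lambda/(g(\lambda+s))$ identically in $\lambda$.
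\end{enumerate}
Conditions (i) and (iii) are semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}. Since $\Delta(0,\lambda)=1$, each equation in (ii) is polynomial in the coefficients of $\Theta$ and $\Delta$; the moments of $\mu$ enter only as constants. By Hilbert's basis theorem, finitely many of these equations imply all the others. Hence $\mathcal S$ is semialgebraic, and so is its projection $\mathcal S'$ to the $(s,g)$-plane.

By (i), the Taylor series converges uniformly on $I$ at $z=1$. Summing (ii) and using (iii) gives $g=\gamma(s)$. So $\mathcal S'$ is contained in the graph of $\gamma$.

Suppose that $\mathcal S'$ is infinite. Its projection to the $s$-axis is semialgebraic and infinite, so it contains an interval. On this interval $\gamma$ is a semialgebraic function, and thus satisfies a nonzero polynomial equation \cite{BCR}. Since $\gamma(s)=s^{-1}\cM(-1/s)$, analytic continuation shows that $\mu$ is algebraic.

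If $\mu$ is not algebraic, $\mathcal S'$ is therefore finite for each of the countably many pairs $(n,I)$. Every exact short recurrence gives a point of $\mathcal S$ for some pair, because stability on $\supp\mu$ extends to a neighborhood. This proves the first assertion.

\subsection*{The geometric spectrum}

Suppose that $T$ is the transfer function of an exact short recurrence for \eqref{eq:geom}. Put
\[
U(z,\lambda)=-\gamma(s)\frac{T(z,\lambda)-T(z,0)}{\lambda}.
\]
This is a polynomial divided by $\Delta(z,\lambda)\Delta(z,0)$, and $U(1,\lambda)=1/(\lambda+s)$. The identity $\mu(T(z,\cdot))=0$ gives
\[
\int_{\lambda_-}^{\lambda_+}U(z,\lambda)\,d\lambda=\frac{\gamma(s)}{c_0}T(z,0).
\]
Map $[\lambda_-,\lambda_+]$ affinely onto $[0,1]$ and rescale $U$. We obtain a number $\sigma>0$ and real rational functions $V(z,\lambda)$ and $c(z)$ with
\begin{equation}\label{eq:leb}
\int_0^1V(z,\lambda)\,d\lambda=c(z),\qquad V(1,\lambda)=\frac1{\lambda+\sigma}.
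\end{equation}
Their denominators equal one at $z=0$ and have no zeros on $\overline{\mathbb D}\times[0,1]$.

Fix the degrees and consider all triples $(V,c,\sigma)$ with these properties. As above, they form a semialgebraic set. This set is defined over $\mathbb Q$, because the moments of Lebesgue measure on $[0,1]$ are rational. It is nonempty, so by Tarski's transfer principle \cite{BCR} it contains a point whose coordinates are real algebraic numbers.

At that point, \eqref{eq:leb} gives $\log(1+1/\sigma)=c(1)$, where $\sigma$ and $c(1)\ne0$ are both algebraic. This contradicts the Hermite--Lindemann theorem, which states that $e^a$ is transcendental for every nonzero algebraic $a$ \cite{Baker}. \qed

\emph{Remark.} Exceptional values of $s$ do occur. Let $\mu$ have a density proportional to $\lambda+s$ on an interval, possibly together with an atom at zero. Its Stieltjes transform contains a logarithm and is not algebraic. With $a=\Lambda-(\Lambda+s)/z$, the function $U=(\lambda-a)^{-1}-(a+s)(\lambda-a)^{-2}$ is a solver for this particular $s$. Since $(\lambda+s)U=1-(a+s)^2(\lambda-a)^{-2}$, its $\mu$-integral is rational in $z$.

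\section*{Appendix D: Proof of Theorem~\ref{th:time}}

\subsection*{Two commuting matrices}

Number the iterations $1,\dots,n$. Let $\mathbf p_t$ be the vector multiplied in iteration $t$, and put $\mathbf o_t=\bH\mathbf p_t$. Apart from multiples of $\bb$,
\begin{equation}\label{eq:KBCD}
\mathbf p=\bK\mathbf o+\bB\hat\bx,\qquad\br=\bC\mathbf o+\bD\hat\bx.
\end{equation}
Here $\bK,\bB,\bC,\bD$ are lower triangular $n\times n$ matrices acting on the time index, and $\bK$ has zero diagonal.

The \emph{cut rank at $m$} of such a matrix is the rank of its block with rows $>m$ and columns $\le m$. The first $m$ iterations affect the later ones only through the $d$ stored vectors. So all four matrices have cut ranks at most $d$. By the formulas for block triangular matrices, cut rank is subadditive under multiplication and unchanged by inversion.

The matrix of responses in \eqref{eq:unroll} is
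\[
(T_{t,j}(\lambda))_{t,j}=\bD+\lambda\bC(\bI-\lambda\bK)^{-1}\bB.
\]
The coefficient of $\lambda^{t-j+1}$ in $T_{t,j}$ is $C_{tt}K_{t,t-1}\cdots K_{j+1,j}B_{jj}$. The recurrence therefore never restarts exactly when $\bB$ and $\bC$ are invertible and the first subdiagonal of $\bK$ has no zeros. It is corrected exactly when $\bD+\bC\cM(\bK)\bB=\mathbf 0$. Under both conditions,
\[
\bL:=\cM(\bK)=-\bC^{-1}\bD\bB^{-1}
\]
commutes with $\bK$ and has cut ranks at most $3d$.

\subsection*{The algebraic relation}

Put $m=\lfloor n/2\rfloor$ and keep only the first $2m$ iterations. Split $\bK$ into $m\times m$ diagonal blocks $\bK_1,\bK_2$ and a lower left block $\bK_{21}$, and split $\bL$ in the same way. The lower left block of $\bK\bL=\bL\bK$ reads
\begin{equation}\label{eq:comm}
\bK_{21}\cM(\bK_1)+\bK_2\bL_{21}=\bL_{21}\bK_1+\cM(\bK_2)\bK_{21}.
\end{equation}
Because the subdiagonal has no zeros, the vectors $\bK_2^j\mathbf e_1$ for $0\le j<m$ form a basis. So do the row vectors $\mathbf e_m^T\bK_1^k$. We can thus identify $m\times m$ matrices with elements of $\R[z,z']/(z^m,z'^m)$ through
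\[
\bK_2^j\mathbf e_1\mathbf e_m^T\bK_1^k\longleftrightarrow z^jz'^k.
\]
A matrix of rank $r$ corresponds to a sum of $r$ products of a function of $z$ and a function of $z'$.

Let $\kappa$ and $\omega$ correspond to $\bK_{21}$ and $\bL_{21}$. Then $\kappa(0,0)=K_{m+1,m}\ne0$, and \eqref{eq:comm} becomes
\begin{equation}\label{eq:sep}
\cM(z)\kappa-z\omega=\cM(z')\kappa-z'\omega.
\end{equation}
By the rank bounds, there are column vectors $a(z)$ and $b(z')$ and real matrices $\Gamma_1,\Gamma_2$ with
\[
\kappa=a(z)^T\Gamma_1b(z'),\qquad\omega=a(z)^T\Gamma_2b(z').
\]
Each of $a$ and $b$ has at most $4d$ entries, and these entries are linearly independent over $\R$.

As a function of $z'$, the left side of \eqref{eq:sep} lies in the span of the entries of $b$. As a function of $z$, the right side lies in the span of the entries of $a$. Both sides therefore equal $a(z)^T\Gamma_0b(z')$ for a real matrix $\Gamma_0$. Define the pencil
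\[
\Gamma(z,y)=y\Gamma_1-z\Gamma_2-\Gamma_0,
\]
and write $\Gamma_*=\Gamma(z,\cM(z))$, a matrix over the local ring $\mathcal O=\R[z]/(z^m)$. Linear independence of the entries of $b$, and then of $a$, gives
\begin{equation}\label{eq:null}
a(z)^T\Gamma_*=0,\qquad\Gamma_*b(z)=0.
\end{equation}
Also, $a(z)^T\Gamma_1b(z)=\kappa(z,z)$ is a unit of $\mathcal O$.

Let $r$ be the rank of $\Gamma(z,y)$ over the field $\R(z,y)$. Then $1\le r\le4d$. We claim that all $r\times r$ minors of $\Gamma_*$ vanish in $\mathcal O$.

Each of $a(z)$ and $b(z)$ has an entry that is a unit, so each can be completed to a basis over $\mathcal O$. In these bases, \eqref{eq:null} says that $\Gamma_*=\operatorname{diag}(0,\Gamma')$, and the $(1,1)$ entry of $\Gamma_1$ is a unit. If $\Gamma'$ has fewer than $r$ rows or columns, the claim follows.

Otherwise, let $\epsilon$ be an indeterminate. All minors of order $r+1$ of $\Gamma_*+\epsilon\Gamma_1=\Gamma(z,\cM(z)+\epsilon)$ vanish. Take such a minor containing the first row and the first column. Its coefficient of $\epsilon$ is a unit times an $r\times r$ minor of $\Gamma'$, and every such minor of $\Gamma'$ arises in this way. So all of them vanish. By the Cauchy--Binet formula, the vanishing of all minors of a given order does not depend on the bases. This proves the claim.

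Let $\Pi(z,y)$ be a nonzero $r\times r$ minor of $\Gamma(z,y)$. It has degree at most $4d$, and $\Pi(z,\cM(z))=O(z^m)$ by the claim. If one $d$ serves for all $n$, the spaces of polynomials with these two properties form a decreasing chain of nonzero finite-dimensional spaces. Their intersection is nonzero, so $\mu$ is algebraic. This proves (a).

\subsection*{The lower bound for the geometric spectrum}

Near zero use the coordinate $u=\log\frac{1-\lambda_-z}{1-\lambda_+z}$. Integrating \eqref{eq:geom} gives
\begin{equation}\label{eq:u}
z=\frac{e^u-1}{\lambda_+e^u-\lambda_-},\qquad\cM(z)=\frac{c_0u}{z}.
\end{equation}
Put $k=4d$ and write $\Pi=\sum_{j+l\le k}\pi_{lj}z^ly^j$. Then
\[
z^k(\lambda_+e^u-\lambda_-)^{2k}\,\Pi(z,\cM(z))=\sum_{j+l\le k}\pi_{lj}c_0^ju^j(e^u-1)^{k+l-j}(\lambda_+e^u-\lambda_-)^{k-l+j}.
\]
For each fixed $j$, the polynomials in $e^u$ on the right are linearly independent. So the right side is a nonzero combination of the functions $u^je^{lu}$ with $0\le j\le k$ and $0\le l\le2k$.

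This combination solves a monic linear differential equation of order $(k+1)(2k+1)$. Its order of vanishing at $u=0$ is therefore at most $2k^2+3k$. By (a) that order is at least $m+k$. Hence
\[
n\le2m+1\le(2k+1)^2=(8d+1)^2.
\]

\subsection*{The upper bound for the geometric spectrum}

Order the functions $u^je^{lu}$, for $j,l\ge0$, by increasing $j+l$. Let $\mathcal W_t$ be the span of the first $t$. It is the solution space of a monic differential equation of order $t$ with constant coefficients, so it maps isomorphically onto $\R[u]/(u^t)$. Choose $\psi_t\in\mathcal W_t$ with $\psi_t=u^{t-1}+O(u^t)$. Then $\psi_1,\dots,\psi_t$ span $\mathcal W_t$.

Let $\bK$ and $\bL$ be the matrices of multiplication by $z$ and by $\cM(z)$ on $\R[u]/(u^n)$, in the basis $\psi_1,\dots,\psi_n$. Then $\bK$ is strictly lower triangular with no zeros on its first subdiagonal, and $\bL=\cM(\bK)$.

For a nonzero Laurent series $g$, put $\dft(g)=\dim(g\mathcal W_t+\mathcal W_t)-t$. When $g$ is a power series, this bounds the cut rank at $t$ of multiplication by $g$. The quantity $\dft$ is subadditive under products. It is unchanged by inversion and by invertible affine maps of $g$, and hence by M\"obius maps.

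The index pairs $(j,l)$ of $\mathcal W_t$ form a downward closed set with at most $\sqrt{2t}+1$ rows and at most as many columns. So $\dft(u)$ and $\dft(e^u)$ are at most $\sqrt{2n}+1$. By \eqref{eq:u}, the cut ranks of $\bK$ are at most $\sqrt{2n}+1$, and those of $\bL$ are at most twice this.

A lower triangular matrix with cut ranks at most $r$ can be applied with $r$ stored vectors \cite{DV}: after time $t$, store the combinations of past inputs given by a row basis of the block at that cut. Now take $\bB=\bC=\bI$ and $\bD=-\bL$ in \eqref{eq:KBCD}. This recurrence is corrected, never restarts, and has memory at most $3\sqrt{2n}+3$. \qed

\section*{Appendix E: Proof of Theorem~\ref{th:conv}}

By Lemma~\ref{lem:model} it suffices to work in $\cH$. We first construct the VAMP fixed point there. We then show that it attracts all small perturbations, including non-Gaussian ones. Finally we compare Algorithm~\ref{alg} with damped VAMP.

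\subsection*{The fixed point}

For VAMP, put $q_t=\hat x_t-X\in\cF$ and $h_t=r_t-X=F_{s_t}(H)q_t+P_{s_t}(H)\Xi\in\cG$. We recall from \cite{TakConv} that
\begin{equation}\label{eq:nested}
\ip{q_j}{q_t}=v_t,\qquad\ip{h_j}{h_t}=\tau_t\qquad(j\le t),
\end{equation}
and give the short induction.

Assume the first identity at time $t$. From \eqref{eq:FP} and \eqref{eq:SE} we have $v_tF_{s_t}-v_wP_{s_t}=-\tau_t$. Therefore
\[
\ip{h_j}{h_t}=v_t\mu(F_{s_j}F_{s_t})+v_w\mu(\lambda P_{s_j}P_{s_t})=\tau_t\,\mu(\lambda P_{s_j})=\tau_t.
\]
The differences $h_j-h_t$ are then independent of $(X,h_t)$, so $\eta_{\tau_t}(r_t)=\E[X\mid r_0,\dots,r_t]$. Also $\alpha_t=\mmse(\tau_t)/\tau_t$ and $q_{t+1}=(\eta_{\tau_t}(r_t)-X-\alpha_th_t)/(1-\alpha_t)$. For $j\le t+1$ this gives $\ip{q_j}{q_{t+1}}=\mmse(\tau_t)/(1-\alpha_t)=v_{t+1}$, which closes the induction.

By \eqref{eq:nested}, $\|h_j-h_t\|^2=\tau_j-\tau_t$ and $\|q_j-q_t\|^2=v_j-v_t$. Hence $h_t\to h\in\cG$ and $q_t\to q\in\cF$. The Cauchy--Schwarz inequality gives $\tau_t\ge v_w\mu(\lambda P_{s_t}^2)\ge v_w$. So $\tau_*>0$, and then $v_*>0$.

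From now on write $\tau=\tau_*$, $v=v_*$, $F=F_{s_*}$, $P=P_{s_*}$ and $R=X+h$. Passing to the limit, with martingale convergence for the posterior means, gives
\begin{equation}\label{eq:fp}
h=F(H)q+P(H)\Xi,\qquad q=f(R)-X,\qquad\E f'(R)=0.
\end{equation}
Derivatives of $f$ written without an argument are evaluated at $R$. We need three identities:
\begin{equation}\label{eq:ids}
\PF F(H)h=\theta_Aq,\qquad\E[qf'h]=\tau\big(\theta_B+\E[qf'']\big),\qquad\E[qf'']=-v\,\E f'''.
\end{equation}
The first follows from \eqref{eq:model} and \eqref{eq:fp}. The second is Stein's lemma. For the third, write $q=(\eta_\tau(R)-X-\alpha_*h)/(1-\alpha_*)$. The variable $\eta_\tau(R)-X$ is orthogonal to functions of $R$. The identity then follows from Stein's lemma and $v=\alpha_*\tau/(1-\alpha_*)$.

\subsection*{A contraction near the fixed point}

Let $X+q+\Phi(\xi)$ be the output of Block B, with denoiser $\eta_\tau$, on the input $R+\xi$.

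\begin{lemma}\label{lem:contract}
If $\theta<1$, there are an equivalent norm $\|\cdot\|_\#$ on $\cH$ and constants $\rho<1$ and $C$ such that, for all sufficiently small $\xi\in\cH$,
\[
\|\Phi(\xi)\|\le C\|\xi\|,\qquad\|F(H)\Phi(\xi)\|_\#\le\rho\|\xi\|_\#.
\]
\end{lemma}

The proof finds a triangular structure, similar to the one behind Haagerup's inequality for free products \cite{Haagerup}.

\begin{proof}
Write $\xi=g+u$ with $g\in\cG$ and $u\in\cF$. Split further $g=g_0h+g_\perp$ and $u=u_0q+u_\perp$, where $g_\perp\perp h$ and $u_\perp\perp q$. Then $g_\perp$ is independent of $(X,h)$. Let $g_0^+,g_\perp^+,u_0^+,u_\perp^+$ be the corresponding components of $\xi^+=F(H)\Phi(\xi)$. Below, $o$ denotes a term of size $o(\|\xi\|)$.

\emph{Expansion.} Put $a=\E f'(R+\xi)$. Since $f'''$ is bounded, $a=\E[f''\xi]+O(\|\xi\|^2)$. The output of Block B equals
\[
f(R+\xi)+\frac a{1-a}\big(f(R+\xi)-R-\xi\big).
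\]
Because $g$ is Gaussian, $\|f(R+g)-f(R)-f'g\|=O(\|g\|^2)$. With $S=\int_0^1f'(R+g+yu)\,dy$, we obtain
\begin{equation}\label{eq:expand}
\Phi(\xi)=f'g+Su+\E[f''(g+u)]\,(q-h)+o.
\end{equation}
The variable $S$ is bounded, which proves the first inequality of the lemma.

\emph{The Gaussian part of $\Phi$.} We have $|S-f'|\le C\min(1,|g|+|u|)$, so $\|S-f'\|_{L^4}=O(\|\xi\|^{1/2})$. For a unit vector $Z\in\cG$,
\[
|\E[Z(S-f')u]|\le\|Z\|_{L^4}\|S-f'\|_{L^4}\|u\|.
\]
Hence $\PG(Su)=\PG(f'u)+o$.

Stein's lemma and $\E f'=0$ give $\PG(f'g)=g_0\tau\E[f''']h=\E[f''g]h$. The terms in $g$ therefore cancel in the projection of \eqref{eq:expand}, and
\begin{equation}\label{eq:gpart}
\PG\Phi(\xi)=Z_\perp+\ell(u)h+o,\qquad\ell(u)=\E\big[u(f'h/\tau-f'')\big].
\end{equation}
Here $Z_\perp$ is the projection of $f'u$ onto $\cG\ominus\R h$. A variable $Z$ in that space is independent of $(X,h)$, so $\E[Zf'q]=0$ and $\|Zf'\|=\sqrt{\theta_B}\|Z\|$. It follows that $\|Z_\perp\|\le\sqrt{\theta_B}\|u_\perp\|$. By \eqref{eq:ids}, $\ell(q)=\theta_B$. In particular, $\|\PG\Phi(\xi)\|\le C\|u\|+o$.

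\emph{The part of $\xi^+$ in $\cF$.} By \eqref{eq:model}, $\PF F(H)\PF=0$ and $\|\PF F(H)\|=\|F(H)\PF\|=\sqrt{\theta_A}$. Using \eqref{eq:ids} and \eqref{eq:gpart},
\[
\PF\xi^+=\PF F(H)Z_\perp+\theta_A\ell(u)q+o.
\]
Hence
\begin{equation}\label{eq:t1}
\|u_\perp^+\|\le\sqrt\theta\,\|u_\perp\|+o,\qquad|u_0^+|\le\theta|u_0|+C\|u_\perp\|+o.
\end{equation}

\emph{The part of $\xi^+$ in $\cG$.} We have
\[
\tau g_0^+=\ip{F(H)h}{\Phi(\xi)}=\theta_A\ip q{\Phi(\xi)}+O(\|u\|)+o.
\]
By \eqref{eq:expand} and \eqref{eq:ids},
\[
\ip q{\Phi(\xi)}=g_0\tau\big(\theta_B+\E[qf'']+v\E f'''\big)+O(\|u\|)+o=g_0\tau\theta_B+O(\|u\|)+o.
\]
For the last component, use $\|g_\perp^+\|\le\|\xi^+\|\le\sqrt{\theta_A}\|\Phi(\xi)\|+\|F\|_\infty\|\PG\Phi(\xi)\|$, together with \eqref{eq:expand} and $\|f'g_\perp\|=\sqrt{\theta_B}\|g_\perp\|$. These estimates give
\begin{equation}\label{eq:t2}
|g_0^+|\le\theta|g_0|+C\|u\|+o,\qquad\|g_\perp^+\|\le\sqrt\theta\,\|g_\perp\|+C(|g_0|+\|u\|)+o.
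\end{equation}

The system \eqref{eq:t1}--\eqref{eq:t2} is triangular, with diagonal entries at most $\sqrt\theta<1$. For small $\epsilon>0$, the norm
\[
\|\xi\|_\#=\|u_\perp\|+\epsilon|u_0|+\epsilon^2|g_0|+\epsilon^3\|g_\perp\|
\]
has the required property.
\end{proof}

\subsection*{Closing the loop}

During the start-up, each $\cR_{s_j}$ has a constant input. Its output converges to the VAMP step \eqref{eq:A} as $n_0\to\infty$, and Block B is continuous in $\cH$ at each VAMP iterate. Taking first $J$ and then $n_0$ large therefore makes $\|\tilde x_0-X-q\|$ as small as we wish.

For $t\ge0$ put $\xi_t=r_t-R$. Let $\pi_k=(1-\beta)\beta^k$ for $k\ge0$ and $\pi_k=0$ for $k<0$, and put $T_k^\beta=\sum_lT_l\pi_{k-l}$. By \eqref{eq:fp}, $R$ is the steady-state output of $\cR_{s_*}$ for the input $X+q$. Subtracting this steady state gives
\begin{equation}\label{eq:loop}
\xi_t=\sum_{k=0}^{t-1}T^\beta_k(H)\,\Phi(\xi_{t-1-k})+e_t,\qquad\|e_t\|_\#\le\epsilon_1\varrho_1^t.
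\end{equation}
The term $e_t$ collects the response to $\tilde x_0-X-q$, the tails of the transfer functions beyond lag $t+n_0$, and the normalizing multiple of $\bb$ from Section~\ref{sec:rec}, if one is added. By stability, the bound holds with some $\varrho_1<1$ independent of $J$ and $n_0$. The constant $\epsilon_1$ can be made arbitrarily small by the choice of $J$ and $n_0$.

Since $F=\sum_lT_l$ and $\sum_k|\pi_{k-l}-\pi_k|\le2l(1-\beta)$, condition \eqref{eq:small} gives
\[
\sum_k\|T_k^\beta-\pi_kF\|_\infty\le2\varepsilon_0.
\]
As long as $\xi_0,\dots,\xi_{t-1}$ lie in the neighborhood of Lemma~\ref{lem:contract}, equation \eqref{eq:loop} implies
\[
\|\xi_t\|_\#\le\sum_{k<t}w_k\|\xi_{t-1-k}\|_\#+\epsilon_1\varrho_1^t,\qquad w_k=\rho\pi_k+C_1\|T_k^\beta-\pi_kF\|_\infty.
\]
The constant $C_1$ depends only on $\mu$, $v_w$ and the prior. Choose $\varepsilon_0$ with $\rho+2C_1\varepsilon_0<1$. Then $\sum_kw_k<1$, and the $w_k$ decay geometrically. So there is $\varrho\in(\varrho_1,1)$ with $\bar w=\sum_kw_k\varrho^{-k-1}<1$. Induction on $t$ gives
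\[
\|\xi_t\|_\#\le\frac{\epsilon_1}{1-\bar w}\,\varrho^t,
\]
and for small $\epsilon_1$ this keeps every $\xi_t$ in the required neighborhood.

Thus $r_t\to R$ geometrically in $\cH$. The denoiser $\eta_\tau$ is Lipschitz, $\|\eta_\tau(R)-X\|^2=\mmse(\tau)$, and the VAMP iterates also converge to $R$. Both assertions now follow from Lemma~\ref{lem:model}. \qed

\end{document}
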